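# Constant-Factor Assortments and Logarithmic-Factor Promotions for Customers Described by Preference DAGs

Claude

*Autonomous unpublished manuscript*

Jagabathula, Mitrofanov and Vulcano describe a customer by a directed acyclic graph (DAG) of fixed preferences. Her ranking of the products is drawn from a multinomial logit (MNL) model conditioned on the DAG. We study how to maximize the exact expected revenue from such a customer when there are no side constraints. For arbitrary DAGs, weights and prices, we give two randomized polynomial-time algorithms. One finds an assortment within an absolute constant factor of the optimum. The other chooses which of $n$ products to promote within a factor $O(\log n)$ of the optimum. By contrast, revenue-ordered assortments can lose a factor linear in $n$. The main step shows that, up to a constant factor, the retailer may assume that the customer always buys the cheapest product she finds acceptable. The assortment guarantee extends to a class of correlated log-concave utility models, given estimates of their ranking probabilities. Our constants are very large, so the results concern approximability rather than practical performance.

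*Key words:* retailing, choice models, partial orders, assortment optimization, promotion optimization, total positivity

## 1. Introduction

A retailer who has watched a customer choose knows part of her ranking of the products. Jagabathula and Vulcano (2018) and Jagabathula et al. (2022) store this knowledge in a DAG and complete it at random with an MNL model. The second paper shows that the resulting model predicts individual purchases well, and uses it to personalize promotions.

The decision step has no performance guarantee. The exact purchase probabilities are replaced by closed-form approximations, and the decision is left to an integer program. There is reason to fear that no good guarantee exists. Conditioning on a DAG makes the utilities dependent, and assortment optimization under general ranking distributions is NP-hard to approximate within $n^{1-\varepsilon}$ (Aouad et al. 2018).

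We show that the dependence created by revealed preferences is of a tractable kind, however complicated the DAG is.

### 1.1. Summary of results

All results concern one customer visit, known model parameters and no side constraints.

- **Assortments.** For every DAG-conditioned MNL model, a randomized polynomial-time algorithm earns a constant fraction of the optimal expected revenue (Theorem 3).
- **Promotions.** If every product stays on the shelf in its regular or its promoted version, a randomized polynomial-time algorithm earns an $\Omega(1/\log n)$ fraction (Theorem 4).

Two structural theorems drive both results. Call a customer *frugal* if she buys the cheapest offered product that she prefers to not purchasing. Theorem 1 says that the best revenue from a frugal customer is within a constant factor of the true optimum. Theorem 2 says that prices which equalize frugal revenue along a maximal chain of assortments make every assortment in the chain optimal. Both hold for a class of utility distributions that we call *aligned*.

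The constant we obtain for assortments is $2^{40}$, and we have not tried to improve it. What matters here is that it does not depend on the number of products, the prices, the weights or the DAG.

### 1.2. Related literature

Akcay et al. (2026) formulate assortment optimization conditional on a customer's transactions and show that it is NP-hard under MNL even for one transaction. Their reduction adapts one of Wang et al. (2023), who study repeated interactions with an MNL customer.

For arbitrary DAGs, the best published guarantee we know of is that of revenue-ordered assortments, namely $\min\{n,1+\ln(r_{\max}/r_{\min})\}$ (Berbeglia and Joret 2020). Gallego and Berbeglia (2022) obtain constant factors for several models by comparison with a clairvoyant seller. Proposition 2 shows that both approaches lose a linear factor here. Bowers et al. (2025) give an approximation scheme for independent utilities, an assumption that conditioning destroys.

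We borrow several ideas:

- The lattice structure of utility differences is the one behind Shepp's (1982) XYZ inequality. It also appears as L-convexity (Murota 2003) and as extremal total positivity (Röttger et al. 2023).
- Log-concavity of demand is used as in Caplin and Nalebuff (1991).
- Lowering utilities instead of removing products is the refined assortment problem of Berbeglia et al. (2021). We use it as a proof device.
- The frugal customer is the min-buying customer of multiproduct pricing (Aggarwal et al. 2004).
- Theorem 2 uses monotone comparative statics (Topkis 1978).
- Decomposing a sales vector into nested assortments follows Feldman and Topaloglu (2017).

## 2. Choice model description

### 2.1. Modeling framework

The alternatives are $V=\{0,1,\dots,n\}$, where $0$ is the no-purchase option. Alternative $l$ has a rational weight $v_l>0$ and a utility $u_l$ equal to $\ln v_l$ plus an independent standard Gumbel variable. For a DAG $D$ on $V$, let $\lambda(D)$ be the probability that $u_a>u_b$ for every edge $(a,b)$. The *DAG-conditioned MNL model* is the law of $u$ given this event.

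Write $U_T=\max_{l\in T}u_l$. For $j\in S\subseteq[n]$, let $P_j(S)=\Pr(u_j=U_{S\cup\{0\}})$, and let $P_j(S)=0$ for $j\notin S$. Put $p_j=P_j(\{j\})$. Given prices $r\ge0$, with $r_0=0$, the *assortment problem* is
$$R_r^*=\max_{S\subseteq[n]}R_r(S),\qquad R_r(S)=\sum_{j\in S}r_jP_j(S).$$

In the *promotion problem*, each product has a regular and a promoted version. The two are separate nodes with their own weights and prices, and $D$ has an edge from the promoted version to the regular one. The retailer offers exactly one version of each product and maximizes expected revenue.

### 2.2. Discussion of model assumptions

A function $f\ge0$ is MTP$_2$ if $f(x)f(y)\le f(x\vee y)f(x\wedge y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Our structural results need only the following property.

**Definition.** A utility vector with density $p$ on $\mathbb R^V$ is *aligned* if $p$ is log-concave and $(u,t)\mapsto p(u-t\mathbf 1)$ is MTP$_2$.

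**Proposition 1.** *Independent utilities with log-concave densities are aligned. Alignment is preserved by each of the following operations:*

1. *conditioning on a positive-probability event $u_a-u_b\ge c$;*
2. *Bayesian updating with a logit likelihood $e^{u_j}/\sum_{l\in T}e^{u_l}$;*
3. *adding independent log-concave noise to each utility;*
4. *deleting coordinates.*

Thus every DAG-conditioned MNL model is aligned, and so is its probit analogue. So is the predictive model of a mixed logit with independent log-concave intercepts, after any purchase history.

The usual routes to a constant factor are closed.

**Proposition 2.** *There are DAG-conditioned MNL instances in which the optimum exceeds the best revenue-ordered assortment by a factor approaching $n/4$. There are others in which a seller who observes $u$ beats the optimum by a factor approaching $n$.*

All proofs are in the Appendix.

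## 3. Theoretical analysis of aligned models

### 3.1. The frugal customer

Let $A=\{j:u_j>u_0\}$ be the random set of acceptable products. Let $m_S(A)$ be the lowest price in $A\cap S$, or $0$ if this set is empty. The *frugal revenue* is
$$\Phi_r(S)=\mathbb E[m_S(A)],\qquad \Phi_r^*=\max_S\Phi_r(S).$$
Clearly $\Phi_r(S)\le R_r(S)$. For a fixed assortment the ratio can be arbitrarily large, but for the optimal values it cannot.

**Theorem 1.** *In every aligned model and for all prices, $R_r^*\le C\,\Phi_r^*$, where $C=2^{31}$.*

Here is the idea. Allow the retailer to lower each product's utility by any amount, and take an optimal choice. The first-order conditions say that prices are superharmonic for a network whose conductances are the densities of ties. Log-concavity turns this local fact into a global bound on how often a cheap product can sit just below an expensive winner. It follows that a typical winner leads all much cheaper products by a constant fraction of its lead over the no-purchase option. One more correlation inequality then makes those products unacceptable with constant probability.

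### 3.2. A certificate from a chain

List the products in any order $1,\dots,n$ with $p_1>0$, and put $N_j=\{1,\dots,j\}$. Define the *chain prices* by $\rho_1=1/p_1$ and, for $j\ge2$,
$$\rho_j=\min\Big\{x\ge0:\ x\Pr(j\in A,\ A\cap N_{j-1}=\emptyset)\ \ge\ \mathbb E\big[(m_{N_{j-1}}(A)-x)^+;\ j\in A\big]\Big\}.\tag{1}$$
Here $m_{N_{j-1}}$ uses the prices $\rho_1,\dots,\rho_{j-1}$. At price $\rho_j$, the new revenue that product $j$ brings equals the revenue that it cannibalizes.

**Theorem 2.** *In every aligned model, $\Phi_\rho(N_j)=1$ for all $j$, and $\Phi_\rho(S)\le1$ for all $S$.*

Together with Theorem 1, this gives
$$R_\rho(N_j)\ge1,\qquad \rho_jp_j\le1,\qquad R_\rho(S)\le C\quad\text{for all } j \text{ and } S.\tag{2}$$

These inequalities have an operational meaning. Start with a stock vector $y>0$, and let product $j$ be depleted at rate $P_j(S)$ while $S$ is offered.

**Corollary 1.** *In an aligned model with all $p_j>0$, offering everything in stock sells out within $C$ times the time needed by any policy.*

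## 4. Optimization of personalized assortments and promotions

### 4.1. Assortments

A *comparison oracle* takes a set of comparisons $u_a>u_b$ and a tolerance $\eta$. It returns the probability that they all hold, within a factor $e^{\eta}$. Hats denote its estimates, with $\eta=1/(4n)$. We assume $n\ge2$ and $R_r^*>0$.

**Algorithm 1.** Let $\beta=\max_jr_j\hat p_j$. Discard every product with $r_j\hat p_j<\beta/(8n)$, and let $q$ be the uniform distribution on the rest. Repeat the following $K=\lceil2048n^2\ln n\rceil$ times.

1. Set $y_j=q_j/r_j$. Offer everything in stock, deplete at the rates $\hat P$, and remove exhausted products one at a time. This gives a chain $N_1\subset N_2\subset\cdots$ and times $\tau_i\ge0$ with $y=\sum_i\tau_i\hat P(N_i)$.
2. Compute the chain prices $\hat\rho$ from (1), using estimated probabilities.
3. Put $\ell_j=\beta\hat\rho_j/(32nr_j)$. Multiply each $q_j$ by $1-\ell_j/2$ and renormalize.

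Return the assortment with the highest estimated revenue among all chains encountered.

**Theorem 3.** *In every aligned model, Algorithm 1 makes polynomially many oracle calls and returns $S$ with $R_r(S)\ge2^{-40}R_r^*$. For a DAG-conditioned MNL model with rational data, no oracle is needed. The guarantee then holds with probability $1-\delta$, in time polynomial in the input length and $\log(1/\delta)$.*

### 4.2. Promotions

In the promotion problem the regular versions cannot be withdrawn. A promoted product must beat the best of them, and Theorem 1 does not cover an outside option that is a maximum of several utilities. We therefore add an artificial outside option above all the regular versions. This weights each sale by its winning margin over them, which distorts revenue by at most a logarithmic factor.

**Theorem 4.** *For the promotion problem under a DAG-conditioned MNL model with rational data, there is a randomized algorithm that earns an $\Omega(1/\log n)$ fraction of the optimal expected revenue with probability $1-\delta$. Its running time is polynomial in the input length and $\log(1/\delta)$.*

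## 5. Conclusions and future work

Conditioning an MNL model on a preference DAG makes revenue maximization NP-hard and defeats revenue-ordered assortments. It nevertheless leaves assortments approximable within a constant, and promotions within a logarithm.

**Limitations and future research.**

- *The constant.* At realistic price ratios, the revenue-ordered bound is numerically far better than ours. We do not know the best constant in Theorem 1, or whether an approximation scheme exists.
- *Promotions.* We do not know whether the logarithm in Theorem 4 is necessary.
- *Side constraints and mixtures.* Coupon budgets and latent-class mixtures are not covered. A mixture of aligned models need not be aligned.

## References

Aggarwal G, Feder T, Motwani R, Zhu A (2004) Algorithms for multi-product pricing. *ICALP*.

Ahlswede R, Daykin D (1978) An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43.

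Akcay Y, Berbeglia G, Lin YS (2026) Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817.

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Operations Research* 66.

Arora S, Hazan E, Kale S (2012) The multiplicative weights update method. *Theory of Computing* 8.

Berbeglia G, Flores A, Gallego G (2021) The refined assortment optimization problem. arXiv:2102.03043.

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model. *Algorithmica* 82.

Bowers R, Garbea M, Pountourakis E, Taggart S (2025) Polynomial-time approximation schemes via utility alignment. arXiv:2506.20030.

Caplin A, Nalebuff B (1991) Aggregation and imperfect competition. *Econometrica* 59.

Dyer M, Frieze A, Kannan R (1991) A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38.

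Feldman J, Topaloglu H (2017) Revenue management under the Markov chain choice model. *Operations Research* 65.

Gallego G, Berbeglia G (2022) Bounds, heuristics, and prophet inequalities for assortment optimization. arXiv:2109.14861.

Jagabathula S, Mitrofanov D, Vulcano G (2022) Personalized retail promotions through a directed acyclic graph-based representation of customer preferences. *Operations Research* 70.

Jagabathula S, Vulcano G (2018) A partial-order-based model to estimate individual preferences using panel data. *Management Science* 64.

Karlin S, Rinott Y (1980) Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Analysis* 10.

Murota K (2003) *Discrete Convex Analysis*. SIAM.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Röttger F, Engelke S, Zwiernik P (2023) Total positivity in multivariate extremes. *Annals of Statistics* 51.

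Shepp L (1982) The XYZ conjecture and the FKG inequality. *Annals of Probability* 10.

Topkis D (1978) Minimizing a submodular function on a lattice. *Operations Research* 26.

Wang C, Chen N, Gao P, Wang Y, Zhao S (2023, working paper) Assortment optimization for the multinomial logit model with repeated customer interactions. Published in *Management Science*, doi:10.1287/mnsc.2023.02419.

# Appendix

## A1. Preliminaries

We use four published results.

**Prékopa (1973).** Marginals of log-concave functions are log-concave.

**Four functions theorem** (Ahlswede and Daykin 1978, Karlin and Rinott 1980). Let $g$ be MTP$_2$, and let $|E|$ denote its integral over $E$ against a product of $\sigma$-finite measures. If $u\vee u'\in F$ and $u\wedge u'\in F'$ for all $u\in E$ and $u'\in E'$, then
$$|E|\,|E'|\le|F|\,|F'|.\tag{A1}$$
It is also shown there that marginals of MTP$_2$ functions are MTP$_2$.

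**Dyer et al. (1991).** The volume of a full-dimensional rational polytope can be estimated within a factor $e^\eta$, with probability $1-\delta$, in time polynomial in its description length, $1/\eta$ and $\log(1/\delta)$.

**Arora et al. (2012, Theorem 2.1).** If all $\ell_j^t\in[0,1]$, the update in step 3 of Algorithm 1 satisfies $\sum_tq^t\cdot\ell^t\le\frac32\sum_t\ell_j^t+2\ln n$ for every $j$.

For an aligned density $p$, put $g(u)=\int p(u-t\mathbf1)\,dt$. This function is MTP$_2$ and translation invariant. Its restriction to a hyperplane $\{u_j=x\}$ is the probability density of the utility vector translated so that coordinate $j$ equals $x$.

When a set $E$ fixes some coordinates, $|E|$ is the integral of $g$ over the others. Inequality (A1) applies after placing unit atoms at the fixed values. If a coordinate is fixed in one set and free in another, we use Lebesgue measure plus the atom, and exclude the atom from the free set.

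To *smooth* a model, add independent $N(0,\varepsilon^2)$ noise to each utility. The model stays aligned and $g$ becomes smooth and positive. The probability of every ranking converges as $\varepsilon\to0$, because ties have probability zero.

## A2. Technical results

### A2.1. Proofs for Section 2

**Proof of Proposition 1.** If $f$ is log-concave on $\mathbb R$, then $f(x-y)$ is MTP$_2$ in $(x,y)$. This handles independent utilities. The indicator of $u_a-u_b\ge c$ and the logit likelihood are log-concave, MTP$_2$ and translation invariant, so multiplying by them preserves alignment. After adding noise with densities $f_l$, the density at $u-t\mathbf1$ is $\int p(w-t\mathbf1)\prod_lf_l(u_l-w_l)\,dw$. Log-concavity and MTP$_2$ both survive integration, which covers this case and the deletion of coordinates. ∎

**Proof of Proposition 2.** Take products $a_1,\dots,a_m,b_1,\dots,b_m$ of weight 1, with edges $b_t\to b_{t+1}$ and $b_t\to a_t$. Leave node $0$ isolated, and let its weight $v$ tend to infinity. If a set of products and its ancestors number $d$ in total, then all of them are acceptable with probability $\Theta(v^{-d})$.

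Price $a_t$ at $1/p_{a_t}=\Theta(v^{t+1})$ and $b_t$ at $v^{t-1/2}$. The $b_t$ together earn $o(1)$. Given that $a_t$ is acceptable, another $a_s$ is acceptable with probability $o(1)$. Hence offering all the $a_t$ earns $m-o(1)$.

Consider a revenue-ordered assortment whose cheapest $a$-product is $a_t$. If $t+2\le m$, it contains $b_{t+2}$, which dominates $a_{t+2},\dots,a_m$. So it earns at most $2+o(1)$.

For the second claim, keep only the chain $b_1,\dots,b_m$, priced at $1/p_{b_t}$. Only the top product of an assortment ever sells, so the optimum is 1. A seller who observes $u$ sells the most expensive acceptable product and earns $m-o(1)$. ∎

### A2.2. Proof of Theorem 1

We may assume that the model is smoothed. For *handicaps* $b\in[0,\infty]^n$, with $b_0=0$, let $P_j(b)$, $R(b)$ and $\Phi(b)$ refer to offering all products with utilities $u-b$. An assortment is a handicap vector with entries in $\{0,\infty\}$.

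**Lemma A1.** *For all handicaps, $\Phi(b)\le\Phi_r^*$.*

*Proof.* Fix all handicaps except $b_j$. Let $f_B(x)$ be the integral of $g$ over the set where $u_0=0$, $u_j=x$, and $B$ is the set of products $l\ne j$ with $u_l>b_l$. Up to a term independent of $b_j$,
$$\Phi(b)=\int_{b_j}^\infty f_\emptyset(x)\Big[r_j-\sum_{B\ne\emptyset}\big(\min_{l\in B}r_l-r_j\big)^+\frac{f_B(x)}{f_\emptyset(x)}\Big]dx.$$
By (A1), each ratio $f_B/f_\emptyset$ is nondecreasing. So the integrand changes sign at most once, from positive to negative, and the integral is largest at $b_j=0$ or $b_j=\infty$. Round the coordinates one at a time. ∎

**Step 1: removing low prices.** If $\Phi_r^*=0$, then every $r_jp_j$ is zero and the theorem is trivial. Otherwise, the products with $r_j\le2\Phi_r^*$ contribute at most $2\Phi_r^*$ to any assortment. Delete them, which can only increase the sales of the others.

Offering all remaining products has frugal revenue at most $\Phi_r^*$. So with probability at least $1/2$, none of them is acceptable. It now suffices to prove $\max_bR(b)\le2^{30}\Phi_r^*$ for the remaining products.

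**Step 2: optimal handicaps.** The function $R$ is continuous on the compact set of handicaps, so it has a maximizer. Delete the products with infinite handicap and absorb the finite handicaps into the utilities. The model stays aligned and smooth. From now on, $P_j=P_j(0)$ and $R=\sum_jr_jP_j$. Note that $P_0\ge1/2$.

For $j\ne l$ in $V$, define the tie density
$$c_{jl}=c_{lj}=\big|\{u_j=u_l=0,\ u\le0\}\big|>0.$$
At $b=0$ we have $\partial P_j/\partial b_l=c_{jl}$ and $\partial P_j/\partial b_j=-\sum_lc_{jl}$. Increasing a handicap cannot raise revenue, so every product $j$ satisfies
$$\sum_lc_{jl}(r_l-r_j)\le0.$$

Put $a_l=\sqrt{r_l}$ and $e_j=\sum_lc_{jl}(a_l-a_j)^2>0$. Since $r_l-r_j=2a_j(a_l-a_j)+(a_l-a_j)^2$, we get
$$\sum_lc_{jl}(a_l-a_j)\le-\frac{e_j}{2a_j}.$$
The left side is the derivative at $\alpha=0$ of $P_j(\alpha a)$, which is log-concave in $\alpha$ by Prékopa's theorem. Hence $P_j(\alpha a)\le P_j\exp(-\alpha e_j/(2a_jP_j))$ for $\alpha\ge0$, and
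$$\int_0^\infty a_j\frac{P_j(\alpha a)}{P_j}\,d\alpha\le\frac{2r_jP_j}{e_j}.\tag{A2}$$

For each product $k$, let $L_k=\{l\in V:a_l\le a_k/4\}$, which contains $0$. Define
$$\phi_k(\alpha)=\sum_{j\in L_k\setminus\{0\}}\frac{c_{jk}}{P_k}\,a_j\frac{P_j(\alpha a)}{P_j},\qquad O_k=\int_0^\infty\phi_k(\alpha)\,d\alpha.$$
For $j\in L_k$ we have $r_k\le\frac{16}9(a_k-a_j)^2$. Combining this with (A2) gives
$$\sum_kr_kP_kO_k\ \le\ \sum_j\frac{2r_jP_j}{e_j}\cdot\frac{16}9\sum_kc_{jk}(a_k-a_j)^2\ \le\ \frac{32}9R.\tag{A3}$$

**Step 3: a differential inequality.** Fix a product $k$ and define
$$Y(\alpha)=\min_{l\in L_k}(u_k-u_l+\alpha a_l),\qquad G(\alpha,y)=\Pr\big(Y(\alpha)\ge y\ \big|\ k\text{ is chosen}\big).$$
We claim that
$$\partial_\alpha G(\alpha,y)\le\phi_k(\alpha)\qquad\text{whenever }0<y\le\alpha a_k/4.\tag{A4}$$

The quantity $P_kG(\alpha,y)$ is the integral of $g$ over the box
$$\{u_k=0,\quad u\le0,\quad u_l\le\alpha a_l-y\text{ for }l\in L_k\}.$$
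Except at finitely many $\alpha$, its derivative is $\sum_ja_j|E_j|$. The sum runs over $j\in L_k\setminus\{0\}$ with $\alpha a_j<y$, and $E_j$ is the face of the box on which $u_j=\alpha a_j-y$.

Because $y\le\alpha a_k/4$, points of $E_j$ satisfy $u_l\le\alpha a_l-y$ for every $l\in V$, including those outside $L_k$. Apply (A1) to $E_j$ and $E'=\{u_j=0,\ u\le0,\ u_k<0\}$, which has mass $P_j$.

- The joins lie in $\{u_j=u_k=0,\ u\le0\}$, which has mass $c_{jk}$.
- The meets lie in $\{u_j=\alpha a_j-y,\ u_k<0,\ u_l\le\alpha a_l-y\text{ for all }l\}$, which has mass at most $P_j(\alpha a)$.

So $|E_j|\le c_{jk}P_j(\alpha a)/P_j$, and (A4) follows.

**Step 4: the winner's lead.** For $y\ge0$, the function $G(\alpha,\cdot)$ is continuous, strictly decreasing and log-concave, with $G(\alpha,0)=1$. Let $\mu(\alpha)$ be the conditional median of $Y(\alpha)$, and let $\xi$ be the conditional median of $u_k-u_0$.

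The function $\mu$ is continuous and nondecreasing, with $\mu(0)>0$ and $\mu(\alpha)\to\xi$. Moreover, $\mu(\alpha)/\alpha$ is nonincreasing, because $Y(\alpha)/\alpha$ is nonincreasing whenever $k$ is chosen. So there is $\alpha_0>0$ with
$$y_0:=\mu(\alpha_0)=\alpha_0a_k/4,\qquad \mu(\alpha)\le\alpha a_k/4\quad\text{for all }\alpha\ge\alpha_0.$$

Let $d$ be the largest nonnegative integer with $2^dy_0<\xi$, or $d=0$ if there is none. Choose $\alpha_0<\alpha_1<\dots<\alpha_d$ with $\mu(\alpha_i)=y_i:=2^iy_0$. For $i<d$ we have $G(\alpha_i,y_i)=1/2$, while log-concavity gives
$$G(\alpha_{i+1},y_i)\ge\sqrt{G(\alpha_{i+1},0)\,G(\alpha_{i+1},2y_i)}=2^{-1/2}.$$
By (A4), the integral of $\phi_k$ over $[\alpha_i,\alpha_{i+1}]$ is at least $2^{-1/2}-1/2>1/5$. Hence $d\le5O_k$, and
$$y_0\ge2^{-5O_k-1}\xi.\tag{A5}$$

**Step 5: from a lead to frugal revenue.** Let $J_k=\{l\in V:a_l\le a_k/8\}$, which contains $0$. For $x\ge0$ put
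$$F_k(x)=\Pr\big(k\text{ is chosen},\ U_{J_k}\le u_0+x<u_k\big).$$

If $Y(\alpha_0)\ge y_0$, then $u_k-U_{J_k}\ge y_0-\alpha_0a_k/8=y_0/2$. Given that $k$ is chosen, this event has probability $1/2$. By log-concavity, the event $u_k-u_0>2\xi$ has conditional probability at most $1/4$.

So with conditional probability at least $1/4$, the values of $x$ counted by $F_k$ fill a subinterval of $[0,2\xi]$ of length at least $y_0/2$. Averaging over $x$, some $x>0$ has $F_k(x)\ge P_ky_0/(16\xi)$.

Apply (A1) to
$$E=\{u_0=-x,\ u_k>0,\ u\le u_k\mathbf1,\ U_{J_k}\le0\},\qquad E'=\{u_0=0,\ u\le0\}.$$
Their masses are $F_k(x)$ and $P_0\ge1/2$. The joins lie in the set defining $F_k(0)$. The meets lie in $\{u_0=-x\}$, which has mass 1. Therefore $F_k(0)\ge F_k(x)/2$, and (A5) gives
$$F_k(0)\ge2^{-6}\,2^{-5O_k}P_k.$$

On the event defining $F_k(0)$, product $k$ is acceptable and every acceptable product costs at least $r_k/64$. These events are disjoint for different $k$. By Lemma A1, Jensen's inequality and (A3),
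$$\Phi_r^*\ \ge\ 2^{-12}\sum_kr_kP_k2^{-5O_k}\ \ge\ 2^{-12}\,2^{-160/9}R\ \ge\ 2^{-30}R.\qquad∎$$

### A2.3. Proofs of Theorem 2 and Corollary 1

By continuity, equality holds in (1) at $x=\rho_j$. The difference between its two sides is $\Phi_\rho(N_j)-\Phi_\rho(N_{j-1})$. So $\Phi_\rho(N_j)=\rho_1p_1=1$ for all $j$. Induction also gives $\rho_j\le\rho_1$.

It suffices to prove $\Phi_\rho(S)\le1$ for smoothed models. Indeed, if $x<\rho_j$, then the inequality in (1) fails strictly, and its right side is nondecreasing in the earlier prices. By induction, the smoothed chain prices satisfy $\liminf_{\varepsilon\to0}\rho_j^\varepsilon\ge\rho_j$. Since $\Phi$ is nondecreasing in prices, the bound passes to the limit.

Let $\nu$ be the law of $A$ in a smoothed model. It is positive on every set, and by (A1) it is MTP$_2$ on $\{0,1\}^n$. Relabel the products so that $\rho_1\le\dots\le\rho_n$, giving label $n$ to the first product of the chain.

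For $\theta\in[0,1]^{j-1}$, interpret $\theta_c$ as the probability that product $c$ is offered. Define
$$\nu_\theta(A)=\nu(A)\prod_{c\in A,\ c<j}(1-\theta_c),\qquad w_j(\theta)=\sum_{A\ni j}\nu_\theta(A),$$
$$W_j(\theta)=\max_{H\subseteq\{j,\dots,n\}}\sum_A\nu_\theta(A)\,m_H(A).$$
With $W_{n+1}=0$, we have
$$W_j(\theta)=\max\big\{W_{j+1}(\theta,0),\ \rho_jw_j(\theta)+W_{j+1}(\theta,1)\big\}.\tag{A6}$$
Let $\Delta_j(\theta)$ be the second term minus the first. An optimal set is given recursively by $H_j(\theta)=\{j\}\cup H_{j+1}(\theta,1)$ if $\Delta_j(\theta)\ge0$, and by $H_j(\theta)=H_{j+1}(\theta,0)$ otherwise.

**Lemma A2.** *For every $j$:*

*(a) $\min(\Delta_j,0)$ is nondecreasing, and $\Delta_j(\theta)>0$ implies $\Delta_j(\theta')>0$ for all $\theta'\ge\theta$;*

*(b) $H_j$ is nondecreasing and $W_j$ is supermodular.*

*Proof.* We use downward induction. Part (b) is trivial for $n+1$, so assume it for $j+1$.

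*Part (a).* Vary one coordinate $z=\theta_c<1$ and hold the others fixed. For a fixed set $H\subseteq\{j+1,\dots,n\}$, the gain from adding $j$ is
$$d_H=\sum_{A\ni j}\nu_\theta(A)\big(\rho_j-m_H(A)\big)=\sum_{B\subseteq H}\big(\rho_j-m_H(B)\big)\big(s_B^0+(1-z)s_B^1\big).$$
Here $s_B^1$ and $s_B^0$ are the total weights of the sets $A\ni j$ with $A\cap H=B$ that do and do not contain $c$, omitting the factor $1-z$. Both are positive. Put
$$\gamma_B=\frac{s_B^1}{s_B^0+(1-z)s_B^1},\qquad\gamma(H)=\gamma_\emptyset.$$
By (A1), $\gamma_B\ge\gamma(H)$, and $\gamma(H)$ is nonincreasing in $H$. Also $\gamma(H)\le1/\nu(\{j\})$. The coefficient $\rho_j-m_H(B)$ is nonpositive for $B\ne\emptyset$, so
$$\partial_zd_H\ge-\gamma(H)\,d_H.\tag{A7}$$

For $x\in[0,1]$, let $H(x)$ be the right limit in $z$ of $H_{j+1}(\theta,x)$. It is nondecreasing in $x$, and it is optimal at $z$ and just to the right of $z$.

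The number $d_{H(x)}$ is a subgradient at $x$ of the convex function $W_{j+1}(\theta,x)+x\rho_jw_j(\theta)$. Hence it is nondecreasing in $x$, and $\int_0^1d_{H(x)}\,dx=\Delta_j$.

Let $\psi(x)$ be the right derivative of $W_{j+1}(\theta,x)$ in $z$. It is nondecreasing by supermodularity. On each of the finitely many intervals where $H(x)$ is constant, it is affine with slope $\partial_zd_{H(x)}-\rho_j\partial_zw_j$. Dropping its upward jumps and using (A7),
$$\partial_z^+\Delta_j=\rho_j\partial_zw_j+\psi(1)-\psi(0)\ \ge\ \int_0^1\partial_zd_{H(x)}\,dx\ \ge\ -\int_0^1\gamma(H(x))\,d_{H(x)}\,dx.$$

Choose $x_0$ such that $d_{H(x)}\le0$ for $x<x_0$ and $d_{H(x)}\ge0$ for $x>x_0$. Put $\gamma^*=\gamma(H(x_0))$. Since $\gamma(H(x))$ is nonincreasing, $(\gamma(H(x))-\gamma^*)\,d_{H(x)}\le0$ for all $x$. Thus
$$\partial_z^+\Delta_j\ge-\gamma^*\Delta_j,\qquad0\le\gamma^*\le1/\nu(\{j\}).$$
The function $\Delta_j$ is continuous and piecewise affine in $z$. By this inequality, it does not decrease while it is nonpositive, and it decays at most exponentially while it is positive. This proves (a).

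*Part (b).* Monotonicity of $H_j$ follows from (a) and the induction hypothesis. Let $f_0$ and $f_1$ be the two terms in (A6). Both are supermodular, and $(f_0-f_1)^+$ is nonincreasing by (a).

The supermodular inequality for $W_j$ is immediate if the same term attains the maximum at both $\theta$ and $\theta'$. Otherwise, say $f_0$ attains it at $\theta$ and $f_1$ at $\theta'$. Then
$$\begin{aligned}
f_0(\theta)+f_1(\theta')&=(f_0-f_1)^+(\theta)+f_1(\theta)+f_1(\theta')\\
&\le(f_0-f_1)^+(\theta\wedge\theta')+f_1(\theta\wedge\theta')+f_1(\theta\vee\theta')\\
&\le W_j(\theta\wedge\theta')+W_j(\theta\vee\theta').\qquad∎
\end{aligned}$$

**Completing the proof of Theorem 2.** Identify sets with their indicator vectors. We show by downward induction on $j$ that, for every set $N$ in the chain, $N\cap\{j,\dots,n\}$ attains $W_j(N\cap[j-1])$.

For $j=n$, this holds because product $n$ belongs to every chain set and $\Delta_n\ge0$.

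For $j<n$, let $N$ and $N\cup\{j\}$ be the consecutive chain sets at which $j$ enters. By induction, their common part above $j$ is optimal both without and with $j$. Products below $j$ earn the same frugal revenue in the two sets, and the two totals are equal. Hence $\Delta_j(N\cap[j-1])=0$.

By Lemma A2(a), $\Delta_j\ge0$ at all later chain sets, which contain $j$. Likewise, $\Delta_j\le0$ at all earlier chain sets, which omit $j$. This completes the induction. At $j=1$ it says that every chain set maximizes $\Phi_\rho$. ∎

**Proof of Corollary 1.** Offering everything in stock produces a chain with $y=\sum_i\tau_iP(N_i)$. Let $\rho$ be its chain prices. By (2), $\rho\cdot y\ge\sum_i\tau_i$. Also by (2), a policy that sells $y$ in time $T$ has $\rho\cdot y\le CT$. ∎

### A2.4. Proofs for Section 4

**Proof of Theorem 3.**

*Accuracy of the chain prices.* Sort $N_{j-1}$ by price. The right side of the inequality in (1) equals $\sum_{k\in N_{j-1}}(\rho_k-x)^+\pi_k$. Here $\pi_k$ is the probability that $j$ and $k$ are acceptable and no product preceding $k$ is. Each $\pi_k$ is one oracle call, and so is the probability on the left side.

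If $x$ satisfies the exact inequality, then $e^{2\eta}x$ satisfies the estimated one, and conversely. The exact solution is nondecreasing and homogeneous of degree one in the earlier prices. By induction, $\hat\rho$ is within a factor $e^{2n\eta}\le2$ of the exact chain prices $\rho$.

*The guarantee.* We have $\beta/2\le R_r^*\le2n\beta$. The discarded products contribute at most $\beta/4\le R_r^*/2$ to any assortment. Every retained product has $r_jp_j\ge\beta/(16n)$, so (2) gives $\ell_j\le1$. Step 1 is well defined, because every nonempty set of retained products has positive total sales.

Let $Z$ be the largest true revenue among all chain sets encountered. In each round,
$$1=r\cdot y\le2Z\sum_i\tau_i,\qquad\hat\rho\cdot y\ge\tfrac14\sum_i\tau_i,$$
where the second inequality uses (2). Therefore
$$q\cdot\ell\ \ge\ \zeta:=\frac{\beta}{256nZ}\ \ge\ \frac1{512n^2}.$$
Since $2\ln n/K\le\zeta/2$, the multiplicative weights bound shows that every $\ell_j$ averages at least $\zeta/3$ over the rounds. Equivalently, the average $\bar\rho$ of the vectors $\hat\rho$ satisfies $r\le24Z\bar\rho$.

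By (2), every assortment of retained products earns at most $48CZ$. Hence $R_r^*\le96CZ$. The returned set earns at least $Z/4$, and $384C<2^{40}$.

*Implementation.* Under the unconditioned MNL model, the variables $z_l=v_le^{-u_l}$ are independent unit exponentials. So for any DAG $D'$,
$$\lambda(D')=(n+1)!\ \mathrm{vol}\Big\{z\ge0:\ \sum_lz_l\le1,\ \ z_a/v_a\le z_b/v_b\text{ for }(a,b)\in D'\Big\}.$$
An oracle call asks for $\lambda(D')/\lambda(D)$, where $D'$ is $D$ with added edges. This is zero if $D'$ has a cycle. Otherwise it is a ratio of volumes of full-dimensional rational polytopes, which can be estimated as in Section A1. A union bound covers all calls. Steps 1 and 2 solve triangular linear systems, so all numbers have polynomial length. ∎

**Proof of Theorem 4.** Let $M$ consist of node $0$ and the regular versions, and index the promoted versions by $[n]$. A promoted version always beats its regular version. So promoting $S$ is the same as offering $S\cup M$.

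In this proof, $P_j(S)$ is the probability that $j$ is chosen from $S\cup M$. The quantities $p_j$, $R(S)$ and $R^*$ are defined from it as before and count promoted sales only. Discard any $j$ with $p_j=0$.

The revenue from $M$ is largest when nothing is promoted. It therefore suffices to find $S$ with $R(S)=\Omega(R^*/\log n)$, and to return whichever of $S$ and $\emptyset$ has the higher estimated total revenue.

*Weighting sales by their margin.* Put
$$X_j=(u_j-U_M)^+,\qquad s_j=\frac{\mathbb EX_j}{p_j},\qquad Q_j(S)=\mathbb E[X_j;\ j\text{ is chosen}],\qquad\tilde R(S)=\sum_{j\in S}\frac{r_j}{s_j}Q_j(S).$$
On the hyperplane $u_j=0$, apply (A1) to $\{U_{S\cup M}\le0\}$ and $\{U_M\le-x\}$ for $x>0$. This gives
$$P_j(S)\Pr(X_j\ge x)\le p_j\Pr(j\text{ is chosen},\ X_j\ge x).$$
Integrating over $x$ yields $Q_j(S)\ge s_jP_j(S)$.

In the other direction, $x\mapsto\mathbb E(X_j-x)^+$ is log-concave on $[0,\infty)$, with logarithmic derivative $-1/s_j$ at $0$. So for every $t\ge0$,
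$$Q_j(S)\le ts_jP_j(S)+\mathbb E(X_j-ts_j)^+\le s_j\big(tP_j(S)+e^{-t}p_j\big).$$
Since $r_jp_j\le R^*$, we obtain
$$R(S)\le\tilde R(S)\le tR(S)+ne^{-t}R^*.\tag{A8}$$

*An artificial outside option.* Add a coordinate $z$, with joint density proportional to $p(u)\mathbf1\{U_M\le z\le u_0+B\}$. The indicator is log-concave, MTP$_2$ and translation invariant, so this model is aligned. Delete the coordinates in $M$ and let $z$ be the no-purchase option. As $B\to\infty$, the unnormalized purchase probabilities increase to $Q_j(S)$.

Algorithm 1 is unaffected when all probabilities are multiplied by a common factor. Each of its queries places at least one product above $z$, so each unnormalized answer has a finite limit. For large $B$, estimates of these limits within $e^{\eta/2}$ are valid oracle answers.

Run the algorithm with these estimates and with prices $r_j/\hat s_j$, where $\hat s_j$ is within a factor 2 of $s_j$. Applying Theorem 3 and letting $B\to\infty$, the output satisfies
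$$\tilde R(S)\ge2^{-42}\max_T\tilde R(T)\ge2^{-42}R^*.$$
Taking $t=\ln(2^{43}n)$ in (A8) gives $R(S)\ge2^{-43}R^*/t$.

*Computing the limits.* Up to the common factor $1/\lambda(D)$, each limit, and each $\mathbb EX_j$, has the form $\int_0^\infty\Gamma(x)\,dx$, where
$$\Gamma(x)=\Pr\nolimits_{\mathrm{MNL}}\Big(D'\text{ holds},\ \min_{i\in I}u_i-U_T\ge x\Big).$$
Here $I\ne\emptyset$ and $T\supseteq M$ are the nodes placed above and below $z$. The graph $D'$ contains $D$, the other queried comparisons, and all edges from $I$ to $T$. If $D'$ has a cycle, the integral is zero. Otherwise, $\Gamma(x)$ is a known multiple of the volume of a rational polytope whenever $e^{-x}$ is rational.

Let $h=2n+1$ be the number of nodes. Raise $I$ and its ancestors in $D'$ by $\epsilon$. This maps the event at $x$ into the event at $x+\epsilon$, and multiplies the Gumbel density by at least $e^{-h\epsilon}$. Hence
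$$e^{-h\epsilon}\Gamma(x)\le\Gamma(x+\epsilon)\le\Gamma(x).$$
In particular, the integral is at least $\Gamma(0)/h$. Also $\Gamma(0)\ge(v_{\min}/\sum_lv_l)^h$ and $\Gamma(x)\le e^{-x}v_{\max}/v_{\min}$. A Riemann sum with step $\Theta(\eta/h)$ over an interval of polynomial length therefore has relative error $O(\eta)$. This requires only polynomially many volume estimates. ∎
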